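\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,times}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\def\R{\mathbb{R}}
\def\E{\mathbf{E}}
\def\Prob{\mathbf{P}}
\def\Var{\operatorname{Var}}
\def\LC{\mathcal{L}}
\def\eps{\varepsilon}
\def\err{\operatorname{err}}

\title{On the Possibility of Learning the Mass Outside the Convex Hull}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The probability that a new observation falls outside the range of a real sample cannot be learned in relative error, even when the distribution is known to be log-concave. We show that this is peculiar to the line. In every dimension $d\ge2$, the fraction of sample points that are vertices of the convex hull learns the mass outside the hull, uniformly over all log-concave distributions. Its worst-case relative error has order $(\log\log n)^{-(d-1)/2}$, and no estimator does better. The rate comes from a geometric theorem: the hull of $n$ log-concave samples has at least order $(\log\log n)^{d-1}$ vertices, and independent Laplace coordinates attain this order. If log-concavity is relaxed to admit power-law tails of any exponent, learning is impossible in every dimension.
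\end{abstract}

\section{Introduction}

Let $X_1,\dots,X_n$ be i.i.d.\ samples from an unknown distribution $\mu$ with a density on $\R^d$, and let $K_n$ be their convex hull. A new observation calls for extrapolation when it lands outside $K_n$. We call the probability of this event the \emph{outside mass}:
$$
W_n:=1-\mu(K_n).
$$

For $d=1$ this is the two-sided form of the tail probability studied by \citet{MO}. They proved that the missing mass of a discrete distribution cannot be learned in relative error without assumptions, and sketched the same result for the tail probability. Their hard instances are dithered geometric and exponential distributions, and they read the result as evidence that predicting rare events requires heavy tails. These instances have a second feature, however. They live on a line, where the edge of a sample consists of a bounded number of points. We therefore ask: ``Is it the light tail that prevents learning, or is it the line?'' We keep their notion of learning.

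\begin{definition}
An \emph{estimator} is a sequence of measurable functions $\hat W_n$ of the sample. Its probability of error at tolerance $t$ is
$$
\err_n(\mu,t):=\Prob_\mu\big\{|\hat W_n-W_n|>tW_n\big\}.
$$
It \emph{PAC-learns} the outside mass over a family $\mathcal P$ if $\err_n(\mu,t)\to0$ for all $\mu\in\mathcal P$ and $t>0$.
\end{definition}

Our light-tailed family is the class $\LC_d$ of all distributions on $\R^d$ with a log-concave density. It imposes no smoothness, symmetry or parametric form. The counterpart of the Good--Turing estimator \citep{Good} is
$$
G_n:=V_n/n,\qquad V_n:=\text{the number of vertices of }K_n,
$$
which satisfies $\E G_n=\E W_{n-1}$ by the identity of \citet{Efron}.

For discrete distributions, positive results in relative error are given by \citet{OD} and \citet{BBO}, and a second proof of impossibility by \citet{Ayed}. For the hull, \citet{CDH} prove the distribution-free additive bound $\E(G_n-W_n)^2\le(6d+7)/n$, and \citet{Feldman} study additive error for general data-dependent events. It is understood that $G_n$ is accurate in relative terms when $V_n$ is large; see \citet{BR} for uniform Poisson samples and \citet{GC} for distribution-free bounds of this type. The issue is how few vertices there can be, and whether another estimator can do better when there are few.

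For uniform samples from a convex body, \citet{BL} proved the sharp bound $\E V_n\ge c(\log n)^{d-1}$. They compared $\E W_n$ with the \emph{wet part}, the union of all half-spaces of mass $1/n$. \citet{BFGHR} asked whether this comparison extends to log-concave measures. The extension has recently been developed by \citet{GP} and \citet{PafisA,PafisB}, including cap coverings and worst-case upper bounds for the outside mass and the number of vertices. To our knowledge, neither the slowest growth of $V_n$ over $\LC_d$ nor the optimal relative error has been determined.

We determine both. We also show that within Borell's scale of $s$-concave families, the outside mass is learnable exactly when $d\ge2$ and $s\ge0$. Thus, for this problem and off the line, it is the light-tailed classes that are learnable and the heavy-tailed ones that are not.

Section~\ref{sec:main} states and proves the main result. Section~\ref{sec:disc} treats heavy tails, the line, and a discrete counterpart. Section~\ref{sec:sum} lists what remains open.

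\subsubsection*{Notation}
Unless stated otherwise, $c$ and $C$ are positive constants that depend only on $d$ and may change between occurrences, and $\asymp$ means equality up to such constants. The phrase ``$n$ large'' and the symbol $o(1)$ are uniform over $\mu\in\LC_d$. We write $v_n(\mu)=\E_\mu V_n$ and $\|a\|_\nu=(\int a^2\,d\nu)^{1/2}$. Half-spaces are closed.

\section{Main Result}\label{sec:main}

Throughout this section $d\ge2$ and $\rho_n:=(\log\log n)^{-(d-1)/2}$.

\begin{theorem}\label{thm:main}
The estimator $G_n$ PAC-learns the outside mass uniformly over $\LC_d$, at the optimal rate $\rho_n$:
\begin{itemize}
\item[(i)] For every $\delta>0$ and $n\ge n_0(d,\delta)$, it satisfies $\sup_{\mu\in\LC_d}\err_n(\mu,C\rho_n/\sqrt\delta)\le\delta$.
\item[(ii)] For $n\ge n_0(d)$, every estimator satisfies $\sup_{\mu\in\LC_d}\err_n(\mu,c\rho_n)\ge1/3$.
\item[(iii)] For every estimator and every positive sequence $t_n=o(\rho_n)$, there is a single $\mu^\star\in\LC_d$ with $\err_n(\mu^\star,t_n)>1/4$ for infinitely many $n$.
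\end{itemize}
\end{theorem}

The rate is set by the following geometric statement.

\begin{theorem}\label{thm:vertices}
For $n$ large,
$$
\inf_{\mu\in\LC_d}v_n(\mu)\asymp(\log\log n)^{d-1},
$$
and the Laplace density $2^{-d}e^{-|x|_1}$ attains this order. Moreover, $V_n\ge c(\log\log n)^{d-1}$ with probability $1-o(1)$, uniformly over $\LC_d$.
\end{theorem}

The link between the two theorems holds at each distribution separately.

\begin{proposition}\label{prop:local}
Let $\mu\in\LC_d$.
\begin{itemize}
\item[(i)] For $n\ge n_0(d,\delta)$, the estimator $G_n$ satisfies $\err_n\big(\mu,C/\sqrt{\delta v_n(\mu)}\big)\le\delta$.
\item[(ii)] For $n\ge n_0(d)$ there is $\mu'\in\LC_d$ such that every estimator satisfies
$$
\max_{\nu\in\{\mu,\mu'\}}\err_n\big(\nu,c/\sqrt{v_n(\mu)}\big)\ge1/3.
$$
\end{itemize}
\end{proposition}

\begin{remark}
The estimator in (ii) may know both $\mu$ and $\mu'$. In this sense $G_n$ adapts to every log-concave distribution. For example, the rate is $(\log n)^{-(d-1)/4}$ at a Gaussian, where $v_n\asymp(\log n)^{(d-1)/2}$.
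\end{remark}

\subsection{Proof Outline}

A \emph{cap} will be a half-space of mass $A/n$, for a suitable constant $A$. Each cap contains an ellipsoidal \emph{core} with a constant share of its mass. Cores play the role of Macbeath regions in the cap coverings of \citet{BL}. Let $N$ be the size of a maximal family of disjoint cores.
\begin{itemize}
\item The main step shows that $N\ge c(\log\log n)^{d-1}$. Measured in the thickness of a cap, the center of $\mu$ is at least about $\log n$ below it. Passing to an overlapping cap changes such measurements by a bounded factor. Caps within $c\log\log n$ steps of a given one therefore all face into one hemisphere. If $N$ were too small, this would let us build an outward vector field on the sphere whose values avoid some direction, which is impossible.
\item We then show that $nW_n$ has order $N$, and that $|V_n-nW_n|$ is at most of order $\sqrt N$.
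\item Next we thin out all $N$ caps at once, by a relative amount of order $1/\sqrt N$. This preserves log-concavity and moves $W_n$, but the sample cannot reliably detect it.
\item Finally, we bound $N$ from above for the Laplace density.
\end{itemize}

\subsection{Proof Details}

We use three known facts about any $\nu\in\LC_d$, and one from topology.
\begin{itemize}
\item[(F1)] The tail $t\mapsto\nu\{x:u\cdot x\ge t\}$ is log-concave. Every half-space containing the barycenter of $\nu$ has mass at least $1/e$ \citep[Section 5]{LV}.
\item[(F2)] If $\nu$ has mean zero and identity covariance, its one-dimensional marginals have densities at most $1$. Its own density is at most $C$ everywhere and at least $c$ on $\{|x|\le1/9\}$ \citep[Lemma 5.5 and Theorem 5.14]{LV}.
\item[(F3)] There is a constant $C_0\ge1$ such that $\nu\{|a|\le t\|a\|_\nu\}\le C_0t$ for every nonzero affine function $a$ and every $t>0$ \citep[Theorem 8]{CW}.
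\item[(F4)] If $\Phi:S^{d-1}\to\R^d$ is continuous and $v\cdot\Phi(v)>0$ for all $v$, then every ray from the origin contains a value of $\Phi$. Indeed, $\Phi/|\Phi|$ is homotopic to the identity, hence onto.
\end{itemize}
Applying (F3) with $t=\eta/(2C_0)$ and setting $C_1=\sqrt8\,C_0$, we get
\begin{equation}\label{eq:smallball}
\|a\|_\nu\le C_1\eta^{-3/2}\Big(\int_Ba^2\,d\nu\Big)^{1/2}\qquad\text{whenever }\nu(B)\ge\eta .
\end{equation}

\subsubsection*{Caps and Cores}

Fix $\mu\in\LC_d$ with density $f$, and place its barycenter at the origin. Set
$$
D=8C_1,\qquad C_2=\sqrt2\,C_1D,\qquad A=18C_2,\qquad \eps=A/n,\qquad L=\log(1/\eps),
$$
and take $n$ large. For a unit vector $u$ and $1\le\lambda<1/\eps$, let $H_{u,\lambda}=\{x:u\cdot x\ge h_{u,\lambda}\}$ be the half-space of mass $\lambda\eps$. Let $b_{u,\lambda}$ be the barycenter of the log-concave distribution $\mu(\cdot\,|\,H_{u,\lambda})$. The tail of $u\cdot X$ at $t$ is continuous in $(u,t)$, and strictly decreasing in $t$ where it lies in $(0,1)$. Hence $h_{u,\lambda}$ is continuous in $u$. By dominated convergence, so are $b_{u,\lambda}$ and $\mu(H_{u,\lambda}\cap B)$ for fixed $B$.

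We omit $\lambda$ when it equals $1$. We call $H_u$ a cap, and write $\mu_u=\mu(\cdot\,|\,H_u)$ and $\|a\|_u=\|a\|_{\mu_u}$. By \eqref{eq:smallball},
\begin{equation}\label{eq:compare}
\mu(H_u\cap H_v)\ge\eta\eps\quad\Longrightarrow\quad\|a\|_u\le C_1\eta^{-3/2}\|a\|_v\quad\text{for all affine }a .
\end{equation}
For $\eta=1/4$ the factor is $D$.

By (F1), the logarithm of the tail of $u\cdot X$ lies below a line through $(h_u,\log\eps)$ with some negative slope $-\gamma_u$. Define the \emph{height} $a_u(x)=\gamma_u(u\cdot x-h_u)$. Then
\begin{equation}\label{eq:height}
\mu\{a_u\ge t\}\le\eps e^{-t}\ \text{ for all }t\in\R,\qquad \|a_u\|_u\le\sqrt2,\qquad a_u(0)\le1-L .
\end{equation}
The second bound follows by integrating the first. The third follows by taking $t=a_u(0)$ and using (F1).

The core $R_u$ is the ellipsoid that becomes $\{|x|\le1/9\}$ when $\mu_u$ is given mean zero and identity covariance. By (F2), $R_u\subset H_u$ and $\mu_u(R_u)\ge\kappa$ for some $\kappa=\kappa(d)>0$. By (F1) and (F2), every half-space that meets $R_u$ has $\mu_u$-mass at least $1/e-1/9>1/4$.

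Choose a maximal family $u_1,\dots,u_N$ with pairwise disjoint cores, and abbreviate the subscript $u_i$ to $i$. Disjointness gives
\begin{equation}\label{eq:wet}
\kappa N\eps\le\mu\Big(\bigcup\nolimits_uH_u\Big).
\end{equation}
By maximality, every cap meets some $R_i$. Hence the open sets
$$
U_i=\{v\in S^{d-1}:\mu(H_v\cap H_i)>\eps/4\},\qquad i=1,\dots,N,
$$
cover the sphere. Caps and cores commute with affine changes of coordinates.

\subsubsection*{Counting Cores}

We need a coloring lemma. Its proof is the minimal-separator argument of \citet{Papasoglu}, transposed to graphs. See \citet{ABBK} for a related discrete use of such arguments, and \citet{LS} for colorings of this kind. Balls refer to distance in the whole graph.

\begin{lemma}\label{lem:color}
The vertices of a graph with fewer than $\binom{r+m}{m}$ vertices can be colored with $m$ colors so that each monochromatic connected component lies in a ball of radius $r$.
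\end{lemma}

\begin{proof}
Let $S_0$ be the vertex set. Given $S_j$, call $T\subset S_j$ \emph{separating} if each component of the subgraph induced on $S_j\setminus T$ lies in a ball of radius $r$. Let $S_{j+1}$ be a separating set of least size. If $S_m$ is empty, the sets $S_j\setminus S_{j+1}$, $0\le j<m$, are the required color classes.

Suppose that $x\in S_m$. Let $B_k$ and $\partial_k$ be the sets of vertices at distance at most $k$ and exactly $k$ from $x$. For $0\le k\le r$, the set
$$
T=(S_{j+1}\setminus B_k)\cup(S_j\cap\partial_k)
$$
is separating in $S_j$. Indeed, a component of $S_j\setminus T$ avoids $\partial_k$. It therefore lies either inside $B_k$ or outside $B_k$, and in the second case it is a connected subset of $S_j\setminus S_{j+1}$. Minimality gives $|S_j\cap\partial_k|\ge|S_{j+1}\cap B_k|$, and so
$$
|S_j\cap B_\ell|\ge\sum_{k=0}^\ell|S_{j+1}\cap B_k|\qquad(0\le\ell\le r).
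$$
Starting from $|S_m\cap B_k|\ge1$, induction yields $|S_{m-j}\cap B_\ell|\ge\binom{\ell+j}{j}$. The case $j=m$, $\ell=r$ contradicts the hypothesis.
\end{proof}

\begin{lemma}\label{lem:count}
For $n$ large, $N\ge c(\log\log n)^{d-1}$. Also, $N\eps=o(1)$.
\end{lemma}

\begin{proof}
Let $r$ be the largest integer with $\sqrt2\,D^{2r+1}<L-1$, so that $r\ge c\log\log n$. For the first claim it suffices to prove $N\ge\binom{r+d-1}{d-1}$. Suppose that this fails.

Join $i$ and $j$ by an edge when $U_i\cap U_j\ne\emptyset$. Two applications of \eqref{eq:compare} give $\|a\|_i\le D^2\|a\|_j$ along each edge. Color the graph with $d-1$ colors by Lemma~\ref{lem:color}. For each monochromatic component, choose the center of a ball of radius $r$ containing it. Let $z(i)$ be the center chosen for the component of $i$. For $v\in U_i$,
$$
|a_v(b_{z(i)})|\le\|a_v\|_{z(i)}\le D^{2r}\|a_v\|_i\le D^{2r+1}\|a_v\|_v<L-1 .
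$$
By \eqref{eq:height}, it follows that $a_v(b_{z(i)})>a_v(0)$, that is, $v\cdot b_{z(i)}>0$.

Take a partition of unity $(\psi_i)$ subordinate to $(U_i)$, and define
$$
\Phi(v)=\sum_i\psi_i(v)\,b_{z(i)} .
$$
Then $v\cdot\Phi(v)>0$ for all $v$. The indices with $\psi_i(v)>0$ are pairwise adjacent, so those of the same color share the same $z(i)$. Thus $\Phi(v)$ is a combination of at most $d-1$ of the vectors $b_1,\dots,b_N$. All values of $\Phi$ therefore lie in finitely many proper subspaces, contradicting (F4).

For the second claim we may assume that $\mu$ has identity covariance. Let $s>0$ be small and $B=\{f\ge s\}$. For any $R>0$ we have $1-\mu(B)\le d/R^2+CsR^d$. Log-concavity and (F2) give $f((1-s)x)\ge f(x)^{1-s}f(0)^s\ge c^sf(x)$. Hence
$$
\mu((1-s)B)\ge(1-s)^dc^s\mu(B)\longrightarrow1\qquad\text{uniformly in $\mu$, as }s\to0 .
$$
For the same two reasons, $f\ge s$ on the ball of radius $s/9$ around any point of $(1-s)B$. So no cap meets $(1-s)B$ once $\eps<cs^{d+1}$. Now apply \eqref{eq:wet}.
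\end{proof}

\subsubsection*{The Outside Mass}

The next bound is of the type obtained in the recent work on log-concave wet parts cited above. We give a direct proof of the form that we need.

\begin{lemma}\label{lem:upper}
For $n$ large and $m=\lfloor n/2\rfloor$, we have $\E W_m\le CN/n$.
\end{lemma}

\begin{proof}
Let $\nu\in\LC_d$ have barycenter $b$, and draw $k\ge d$ points from $\nu$. If their hull misses $b$, the cone that they generate from $b$ has a facet. So some $d-1$ of them span with $b$ a hyperplane that has all the others on one side. By (F1), this has probability at most $2k^{d-1}(1-1/e)^{k-d+1}\le C(2/3)^k$. After enlarging $C$, the last bound holds for all $k\ge0$.

The number of $X_1,\dots,X_m$ in $H_{v,\lambda}$ is binomial. Conditioning on it and using $m\ge n/3$, we get
\begin{equation}\label{eq:capture}
\Prob\{b_{v,\lambda}\notin K_m\}\le C(1-\lambda\eps/3)^m\le Ce^{-2C_2\lambda}.
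\end{equation}
The probability that $0\notin K_m$ is at most $C(2/3)^m$, and so obeys the same bound.

Let $\Lambda=\lfloor(L-1)/C_2\rfloor$. For $\lambda=1,\dots,\Lambda$, let $Z_\lambda$ be the union over $v$ of the segments $[0,b_{v,\lambda}]$. By \eqref{eq:capture}, each $x\in Z_\lambda$ has $\Prob\{x\notin K_m\}\le Ce^{-2C_2\lambda}$. We claim that
\begin{equation}\label{eq:Z}
1-\mu(Z_\lambda)\le N\eps\,e^{C_2\lambda}.
\end{equation}
Since $\lambda\eps<1/e$, the half-space $H_{v,\lambda}$ misses the origin, and so $v\cdot b_{v,\lambda}>0$. By (F4), any $x\notin Z_\lambda$ equals $s\,b_{v,\lambda}$ for some $v$ and some $s>1$. Choose $i$ with $v\in U_i$. Apply \eqref{eq:smallball} to $\nu=\mu(\cdot\,|\,H_{v,\lambda})$ with $B=H_v$ and $\eta=1/\lambda$, and then apply \eqref{eq:compare}:
$$
|a_i(b_{v,\lambda})|\le\|a_i\|_\nu\le C_1\lambda\|a_i\|_v\le C_2\lambda .
$$
Since $a_i(0)\le1-L\le-C_2\lambda$, the function $a_i$ is nondecreasing along the ray through $b_{v,\lambda}$. Therefore $a_i(x)\ge-C_2\lambda$. A union bound over $i$, with \eqref{eq:height}, proves \eqref{eq:Z}.

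Classify each $x$ by the largest $\lambda$ with $x\in Z_\lambda$, taking $\lambda=0$ if there is none. This gives
$$
\E W_m=\int\Prob\{x\notin K_m\}\,d\mu(x)\le C\sum_{\lambda=0}^{\Lambda-1}e^{-2C_2\lambda}N\eps\,e^{C_2(\lambda+1)}+Ce^{-2C_2\Lambda}\le CN\eps,
$$
because $e^{-2C_2\Lambda}\le C\eps^2$.
\end{proof}

\begin{lemma}\label{lem:lower}
With probability $1-o(1)$, at least $cN$ of the caps $H_1,\dots,H_N$ contain no sample point. On this event, $W_n\ge cN/n$.
\end{lemma}

\begin{proof}
Let $Y$ count the empty caps, so that $\E Y=N(1-\eps)^n\ge cN$. Write $w_{ij}=\mu(H_i\cap H_j)$. The indicators that $H_i$ and $H_j$ are empty have covariance
$$
(1-2\eps+w_{ij})^n-(1-\eps)^{2n}\le(1-2\eps+w_{ij})^n-(1-2\eps)^n\le nw_{ij}.
$$
Fix $i$ and $\eta>0$. If $w_{ij}\ge\eta\eps$, then $\|a_i\|_j\le\sqrt2\,C_1\eta^{-3/2}$ by \eqref{eq:compare}. Markov's inequality gives $\mu_j\{a_i<-t\}\le\kappa/2$ for some $t=t(\eta,d)$. Thus $R_j\cap\{a_i\ge-t\}$ has $\mu$-mass at least $\kappa\eps/2$. The cores are disjoint and $\mu\{a_i\ge-t\}\le\eps e^t$, so there are at most $2e^t/\kappa$ such $j$. Consequently
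$$
\Var Y\le AN\big(\eta N+2e^t/\kappa\big).
$$
By Lemma~\ref{lem:count}, $N\to\infty$ uniformly. As $\eta$ is arbitrary, $\Var Y=o(N^2)$, and Chebyshev's inequality applies. Finally, an empty cap is disjoint from $K_n$, so $W_n\ge\kappa\eps Y$.
\end{proof}

Efron's identity and the last two lemmas give
\begin{equation}\label{eq:vN}
v_n(\mu)=n\,\E W_{n-1}\asymp N .
\end{equation}

\subsubsection*{The Estimator}

We need a local form of the bound of \citet{CDH}. The use of Carath\'eodory's theorem below is theirs, and the moment identities are of the kind introduced by \citet{Efron} and \citet{Buchta}.

\begin{lemma}\label{lem:mse}
For any $\mu$ with a density, $n\ge4$ and $m=\lfloor n/2\rfloor$, we have $\E(G_n-W_n)^2\le(4d+6)\,\E W_m/n$.
\end{lemma}

\begin{proof}
Let $q_k=\E(1-W_k)^2$. Almost surely, $X_n$ fails to be a vertex exactly when $X_n\in K_{n-1}$, and then $W_n=W_{n-1}$. Both $X_{n-1}$ and $X_n$ fail to be vertices exactly when both lie in $K_{n-2}$. By exchangeability,
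$$
\E(1-G_n)(1-W_n)=q_{n-1},\qquad \E(1-G_n)^2=\tfrac1n\E(1-W_{n-1})+\tfrac{n-1}nq_{n-2}.
$$
Expanding the square and using $q_{n-2}\le q_{n-1}$, we obtain
$$
\E(G_n-W_n)^2\le q_n-q_{n-1}+\tfrac1n(1-q_{n-2})\le2\,\E(W_{n-1}-W_n)+\tfrac2n\E W_m .
$$
For $x\in K_n$, call a sample point essential if deleting it removes $x$ from the hull. By Carath\'eodory's theorem there are at most $d+1$ essential points. If there is one, then $x$ is outside the hull of the first $m$ samples or outside the hull of the last $m$. Integrating over $x$ and using exchangeability gives $\E(W_{n-1}-W_n)\le2(d+1)\E W_m/n$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:local}(i)]
Lemmas~\ref{lem:upper} and~\ref{lem:mse} give $\E(G_n-W_n)^2\le CN/n^2$. So $|G_n-W_n|\le C\sqrt{N/\delta}\,/n$ with probability at least $1-\delta/2$. For $n\ge n_0(d,\delta)$, Lemma~\ref{lem:lower} gives $W_n\ge cN/n$ with probability at least $1-\delta/2$. Divide and use \eqref{eq:vN}.
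\end{proof}

\subsubsection*{Convex Dithering}

We will use the following observation twice. If $0<W'\le(1-3t)W$ with $t>0$, then no number is within relative error $t$ of both $W$ and $W'$, since $(1+t)(1-3t)<1-t$.

\begin{proof}[Proof of Proposition~\ref{prop:local}(ii)]
Set $\tau=1/(10\sqrt{AN})$ and define
$$
g=\max_{i\le N}\frac{(a_i)_+}{\|a_i\|_i},\qquad Z=\int e^{-\tau g}\,d\mu,\qquad d\mu'=Z^{-1}e^{-\tau g}\,d\mu .
$$
The function $g$ is convex, so $\mu'\in\LC_d$. Since $(a_i)_+$ vanishes outside $H_i$, both $\int g\,d\mu$ and $\int g^2\,d\mu$ are at most $N\eps$. By Lemma~\ref{lem:count}, $Z\ge1-\tau N\eps=1-o(\tau)$.

The Hellinger affinity of $\mu$ and $\mu'$ is $h=Z^{-1/2}\int e^{-\tau g/2}\,d\mu$. It satisfies
\begin{equation}\label{eq:hellinger}
1-h^2=\frac{\Var_\mu(e^{-\tau g/2})}{Z}\le\frac{\tau^2N\eps}{4Z}\le\frac1{100n}.
\end{equation}
The laws of the two $n$-samples are thus within total variation distance $\sqrt{1-h^{2n}}\le1/10$.

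Let $\Omega$ be the set of samples for which at least $cN$ of the caps $H_i$ are empty and $W_n\le CN/n$. By Lemmas~\ref{lem:upper} and~\ref{lem:lower}, the constants can be chosen so that $\mu^n(\Omega)\ge4/5$. By (F3), each core $R_i$ has a subset of $\mu$-mass at least $\kappa\eps/2$ on which $g\ge\kappa/(2C_0)$. Hence, on $\Omega$,
$$
\int_{\R^d\setminus K_n}(1-e^{-\tau g})\,d\mu\ge c\tau N\eps\ge c\tau W_n .
$$
For $n$ large, the outside mass of the same sample under $\mu'$ therefore satisfies
$$
W_n'\le Z^{-1}(1-c\tau)W_n\le(1-c\tau/2)W_n .
$$
On every sample in $\Omega$, an estimator errs at tolerance $c\tau/6$ for $\mu$ or for $\mu'$. Its two error probabilities sum to at least $4/5-1/10$, so one of them exceeds $1/3$. By \eqref{eq:vN}, $\tau\asymp v_n(\mu)^{-1/2}$.
\end{proof}

\subsubsection*{The Extremal Distribution}

\begin{lemma}\label{lem:laplace}
If the density of $\mu\in\LC_d$ is everywhere within a factor $\Gamma$ of $2^{-d}e^{-|x|_1}$, then $v_n(\mu)\le C_\Gamma(\log\log n)^{d-1}$ for $n$ large.
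\end{lemma}

\begin{proof}
Constants here may depend on $\Gamma$. By \eqref{eq:wet} and \eqref{eq:vN}, it suffices to show that the union of all caps has mass at most $C\eps(\log L)^{d-1}$. The mass outside $[-L,L]^d$ is at most $C\eps$. By the symmetry of the Laplace density, it is enough to treat the region $x\in[0,L]^d$, $x_1=\max_jx_j$. For such $x$, let
$$
Q=\Big\{y:\ |y_1+\dots+y_d|\le1,\quad |y_j|\le\frac{1+x_j}{d}\ \text{ for }j\ge2\Big\}.
$$
This set is centrally symmetric and has volume $c\prod_{j\ge2}(1+x_j)$. For $y\in Q$ we have $|y_1|\le2+x_1$. So all coordinates of $x+y$ are at least $-2$, and $|x+y|_1\le|x|_1+4d+1$. A half-space containing $x$ contains at least half of the volume of $x+Q$. Thus, if $x$ lies in a cap, then
$$
e^{-|x|_1}\le\frac{C\eps}{\prod_{j\ge2}(1+x_j)} .
$$
For fixed $x_2,\dots,x_d$, the integral of $e^{-|x|_1}$ over those $x_1\ge0$ that satisfy this inequality is at most its right-hand side. Integrating over $x_2,\dots,x_d\in[0,L]$ gives $C\eps(\log(1+L))^{d-1}$.
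\end{proof}

\subsubsection*{Completing the Proof}

\begin{proof}[Proof of Theorem~\ref{thm:vertices}]
Combine \eqref{eq:vN} with Lemmas~\ref{lem:count} and~\ref{lem:laplace}. For the last assertion, Proposition~\ref{prop:local}(i) and Lemma~\ref{lem:lower} give $V_n\ge nW_n/2\ge cN$ with probability $1-o(1)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Parts (i) and (ii) follow from Proposition~\ref{prop:local} and Theorem~\ref{thm:vertices}, with $\mu$ taken to be the Laplace distribution in (ii).

For (iii), let $\mathcal X$ be the closure in total variation of the set of densities $e^{-\phi}$ with $\phi$ convex and Lipschitz. This is a complete metric space contained in $\LC_d$. Define
$$
O_k=\{\mu\in\mathcal X:\ \err_n(\mu,t_n)>1/4\text{ for some }n\ge k\}.
$$
For a fixed sample, $W_n$ is continuous in $\mu$. By Fatou's lemma, $\err_n(\cdot,t_n)$ is then lower semicontinuous in total variation, so $O_k$ is open.

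We check that $O_k$ is dense. Given a convex Lipschitz $\phi$, choose $b>0$ with $\phi(x)\le\phi(0)+b|x|_1/2$. Let $\mu$ have density proportional to $\exp(-\max\{\phi(x),b|x|_1-B\})$. As $B\to\infty$, this tends to $e^{-\phi}$ in $L^1$. For fixed $B$, it is a multiple of $e^{-b|x|_1}$ outside a compact set, so Lemma~\ref{lem:laplace} applies after a dilation. For all sufficiently large $n$, Proposition~\ref{prop:local}(ii) then gives $\err_n(\nu,t_n)\ge1/3$ for $\nu=\mu$ or $\nu=\mu'$. Here $\mu'\in\mathcal X$ because $g$ is Lipschitz, and $\mu'\to\mu$ as $n\to\infty$ by \eqref{eq:hellinger}. So $O_k$ is dense, and Baire's theorem provides $\mu^\star\in\bigcap_kO_k$.
\end{proof}

\section{Discussions}\label{sec:disc}

\subsection{Heavy tails, and the line}

For $\alpha>0$, let $\LC_{d,\alpha}$ consist of the densities $f$ on $\R^d$ for which $f^{-1/(d+\alpha)}$ is convex. These are the $s$-concave distributions of \citet{Borell}, with $s=-1/\alpha$. They allow tails of order $|x|^{-d-\alpha}$, and they decrease to $\LC_d$ as $\alpha\to\infty$. The $s$-concave families with $s\ge0$ are contained in $\LC_d$. The next theorem shows that neither hypothesis of Theorem~\ref{thm:main} can be relaxed along this scale.

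\begin{theorem}\label{thm:negative}
Let $\mathcal P$ be $\LC_1$, or $\LC_{d,\alpha}$ for any $d\ge1$ and $\alpha>0$. There is $c=c(\mathcal P)>0$ such that, for every estimator, some $\mu^\star\in\mathcal P$ has $\err_n(\mu^\star,c)>c$ for infinitely many $n$.
\end{theorem}

The proof, given in the appendix, follows the dithering and pivotal-event strategy of \citet{MO}. We dither slopes rather than masses, in order to respect the shape constraint. The underlying phenomenon is classical: under a radial power law the hull has a bounded expected number of vertices \citep[see][for the plane]{Carnal}, just as it does on the line.

\subsection{Discrete alphabets}

Dimension has a similar effect on the original missing mass $M_n$, the total probability of the unseen symbols. In a dithered geometric distribution, neighboring integers have probabilities within a bounded factor of each other. That property therefore does not permit learning on a half-line. On a lattice of higher dimension it does, for an elementary reason.

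\begin{proposition}
Let $d\ge2$, and let $p$ be a distribution on $\mathbb Z^d$ such that, for some $\Gamma$, $p(x)\le\Gamma p(y)$ for all neighbors $x,y$. Let $S_n$ be the number of symbols seen exactly once. Then $S_n/(nM_n)\to1$ in probability.
\end{proposition}

\begin{proof}
Let $B=\{x:p(x)>1/n\}$ and $b=|B|$. Then $b\le n$, and $b\to\infty$ because $p$ is everywhere positive. By the Loomis--Whitney inequality, at least $\sqrt b$ parallel coordinate lines meet $B$. Each contains a point outside $B$ with a neighbor in $B$, and such a point has $1/(\Gamma n)<p(x)\le1/n$. Hence $m:=n\E M_n\ge\sqrt b/(4\Gamma)$.

Put $T=\sum_x(np(x))^2(1-p(x))^{n-2}$. The terms with $np(x)\le4\log b$ contribute $O(m\log b)$. There are at most $b$ other terms, and each is $O(1/b)$. Thus $T=O(m\log m)=o(m^2)$. Directly, $0\le\E S_n-m\le T/n$. By \citet[Propositions 3.3 and 3.6]{BBO}, $\Var S_n$ is at most $\E S_n$ plus twice the expected number of symbols seen twice, and $\Var M_n\le\sum_xp(x)^2(1-p(x))^n$. So $\Var S_n\le\E S_n+T$ and $n^2\Var M_n\le T$. By Chebyshev's inequality, both $S_n/m$ and $nM_n/m$ tend to $1$ in probability.
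\end{proof}

\section{Summary}\label{sec:sum}

We asked whether light tails or the line are responsible for the impossibility of learning the probability of extrapolation. For log-concave distributions, the answer is the line. From dimension two on, the topology of the sphere forces the hull to have at least order $(\log\log n)^{d-1}$ vertices, and counting them estimates the outside mass at the best possible rate. Admitting power-law tails brings the impossibility back.

Several questions remain. We have not tracked the dependence of the constants on $d$, so our results say nothing when $d$ grows with $n$. We do not know the sharp constant in Theorem~\ref{thm:vertices}, or which distributions attain it. We also do not know whether a single distribution can force the tolerance $c\rho_n$ itself in Theorem~\ref{thm:main}(iii).

\begin{thebibliography}{99}\small
\bibitem[Avvakumov et~al.(2021)]{ABBK} S.~Avvakumov, A.~Balitskiy, B.~Bukh, and R.~Karasev. Systolic inequalities for the number of vertices. arXiv preprint, 2021.
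\bibitem[Ayed et~al.(2018)]{Ayed} F.~Ayed, M.~Battiston, F.~Camerlenghi, and S.~Favaro. On consistent estimation of the missing mass. arXiv:1806.09712, 2018.
\bibitem[Baldin and Rei{\ss}(2016)]{BR} N.~Baldin and M.~Rei{\ss}. Unbiased estimation of the volume of a convex body. \emph{Stochastic Process. Appl.}, 126, 2016.
\bibitem[B\'ar\'any and Larman(1988)]{BL} I.~B\'ar\'any and D.~G. Larman. Convex bodies, economic cap coverings, random polytopes. \emph{Mathematika}, 35:274--291, 1988.
\bibitem[B\'ar\'any et~al.(2019)]{BFGHR} I.~B\'ar\'any, M.~Fradelizi, X.~Goaoc, A.~Hubard, and G.~Rote. Random polytopes and the wet part for arbitrary probability distributions. arXiv:1902.06519, 2019.
\bibitem[Ben-Hamou et~al.(2017)]{BBO} A.~Ben-Hamou, S.~Boucheron, and M.~I. Ohannessian. Concentration inequalities in the infinite urn scheme for occupancy counts and the missing mass, with applications. \emph{Bernoulli}, 23:249--287, 2017.
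\bibitem[Borell(1975)]{Borell} C.~Borell. Convex set functions in $d$-space. \emph{Period. Math. Hungar.}, 6, 1975.
\bibitem[Buchta(2005)]{Buchta} C.~Buchta. An identity relating moments of functionals of convex hulls. \emph{Discrete Comput. Geom.}, 33, 2005.
\bibitem[Carbery and Wright(2001)]{CW} A.~Carbery and J.~Wright. Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\R^n$. \emph{Math. Res. Lett.}, 8, 2001.
\bibitem[Carnal(1970)]{Carnal} H.~Carnal. Die konvexe H\"ulle von $n$ rotationssymmetrisch verteilten Punkten. \emph{Z. Wahrsch. Verw. Gebiete}, 15, 1970.
\bibitem[Chatterjee et~al.(2025)]{CDH} S.~Chatterjee, P.~Diaconis, and S.~Holmes. Estimating the size of a set using cascading exclusion. arXiv:2508.05901, 2025 (revised 2026).
\bibitem[Efron(1965)]{Efron} B.~Efron. The convex hull of a random set of points. \emph{Biometrika}, 52:331--343, 1965.
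\bibitem[Feldman et~al.(2026)]{Feldman} V.~Feldman, S.~Kale, V.~Raman, K.~Talwar, and A.~Tewari. A unified framework for probability estimation of data-dependent events. arXiv:2610.41244, 2026.
\bibitem[Garatti and Campi(2022)]{GC} S.~Garatti and M.~C. Campi. Risk and complexity in scenario optimization. \emph{Math. Program.}, 191, 2022.
\bibitem[Giannopoulos and Pafis(2026)]{GP} A.~Giannopoulos and M.~Pafis. Wet-part doubling for log-concave probability measures. arXiv:2611.29020, 2026.
\bibitem[Good(1953)]{Good} I.~J. Good. The population frequencies of species and the estimation of population parameters. \emph{Biometrika}, 40:237--264, 1953.
\bibitem[Linial and Saks(1993)]{LS} N.~Linial and M.~Saks. Low diameter graph decompositions. \emph{Combinatorica}, 13, 1993.
\bibitem[Lov\'asz and Vempala(2007)]{LV} L.~Lov\'asz and S.~Vempala. The geometry of logconcave functions and sampling algorithms. \emph{Random Structures Algorithms}, 30, 2007.
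\bibitem[Mossel and Ohannessian(2015)]{MO} E.~Mossel and M.~I. Ohannessian. On the impossibility of learning the missing mass. arXiv:1503.03613, 2015.
\bibitem[Ohannessian and Dahleh(2012)]{OD} M.~I. Ohannessian and M.~A. Dahleh. Rare probability estimation under regularly varying heavy tails. In \emph{COLT}, 2012.
\bibitem[Pafis(2026a)]{PafisA} M.~Pafis. Economic cap coverings for log-concave measures. arXiv:2611.29013, 2026.
\bibitem[Pafis(2026b)]{PafisB} M.~Pafis. Random polytopes under wet-part doubling. arXiv:2612.01179, 2026.
\bibitem[Papasoglu(2020)]{Papasoglu} P.~Papasoglu. Uryson width and volume. \emph{Geom. Funct. Anal.}, 30, 2020.
\end{thebibliography}

\appendix
\section{Proof of Theorem~\ref{thm:negative}}

Constants in this appendix may depend on $d$ and $\alpha$.

\paragraph{(The dithered families)}
For $\theta=(\theta_1,\theta_2,\dots)$ with entries in $\{1,2\}$, put $\sigma_0=1$ and $\sigma_k=\theta_1\cdots\theta_k$. We define a convex nondecreasing function $\phi$ with slope $\sigma_k$ on $[r_k,r_{k+1}]$, $k\ge0$, and an unnormalized density $F$.
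\begin{itemize}
\item[(a)] For $\LC_1$, take $r_0=0$, $r_{k+1}=r_k+1/\sigma_k$ and $\phi(0)=0$. Set $\phi=\infty$ on $[\sup_kr_k,\infty)$ and $F(x)=e^{-\phi(|x|)}$.
\item[(b)] For $\LC_{d,\alpha}$, take $r_k=2^k$ and $\phi=1$ on $[0,1]$. Set $F(x)=\phi(|x|)^{-(d+\alpha)}$.
\end{itemize}
Let $B_k=\{|x|\le r_k\}$, and let $s_k$ be the integral of $F$ over the shell $B_{k+1}\setminus B_k$. It depends only on $\theta_1,\dots,\theta_k$. In case (a), $s_k=2(1-1/e)e^{-k}/\sigma_k$. In case (b), $\sigma_kr_k/4\le\phi\le2\sigma_kr_k$ on $[r_k,r_{k+1}]$, so $s_k\asymp2^{-\alpha k}\sigma_k^{-(d+\alpha)}$. In both cases there is a constant $\gamma<1$ with
\begin{equation}\label{eq:shells}
s_{k+1}\ge c\,s_k\qquad\text{and}\qquad s_{k+j}\le C\gamma^js_k\qquad(j,k\ge0).
\end{equation}
In particular, $Z:=\int F\asymp1$, and the distribution $\mu_\theta$ with density $F/Z$ belongs to $\mathcal P$.

\paragraph{(Changing one slope)}
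Suppose that $\theta_k=1$, and let $\theta'$ differ from $\theta$ only in having $\theta'_k=2$. The change leaves $F$ intact on $B_k$, and it lowers $Z$ by an amount
$$
\Delta\asymp s_{k-1}.
$$
The upper bound follows from \eqref{eq:shells}. For the lower bound in case (a), every $s_j$ with $j\ge k$ is halved. In case (b), the change doubles $\phi-\phi(r_k)$ beyond $r_k$. This lowers $F$ there, and multiplies $\phi$ by at least $5/4$ on $[3r_k/2,2r_k]$.

\paragraph{(The pivotal event)}
Let $n=n_k(\theta)=\lceil1/s_{k-1}\rceil$. This number is the same for $\theta$ and $\theta'$, and it tends to infinity with $k$, uniformly in $\theta$. Take $k$ large. By \eqref{eq:shells}, the $\mu_\theta$-mass outside $B_k$ is at most $C/n$. So all samples lie in $B_k$ with probability at least some $c_1>0$.

Fix finitely many cones of angular radius $\pi/6$ whose axes form a $\pi/6$-net of the sphere; for $d=1$, take the two half-lines. If the shell $B_{j+1}\setminus B_j$ contains a sample point in each cone, then $K_n\supset B_{j-1}$. By \eqref{eq:shells}, $ns_{k-\ell}\ge c\gamma^{-\ell}$ for $1\le\ell\le k$. We can therefore fix a constant $\ell$ such that this event, with $j=k-\ell$, has probability at least $1/2$ given that all samples lie in $B_k$.

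Let $\Omega$ be the set of samples on which both events occur. Then $\mu_\theta^n(\Omega)\ge c_1/2$. On $\Omega$, \eqref{eq:shells} gives $U:=\int_{\R^d\setminus K_n}F\le Cs_{k-1}$. The outside masses under $\theta'$ and $\theta$ therefore satisfy
$$
\frac{W_n'}{W_n}=\frac{1-\Delta/U}{1-\Delta/Z}\le1-3c_2
$$
for a constant $c_2>0$ and all large $k$, since $\Delta/U\ge c$ and $\Delta/Z\to0$ uniformly.

\paragraph{(Completing the proof)}
On each sample in $\Omega$, an estimator errs at tolerance $c_2$ for $\theta$ or for $\theta'$. Each such sample has a larger likelihood under $\theta'$ than under $\theta$, because $Z-\Delta<Z$. Writing $e_k(\theta)=\err_{n_k(\theta)}(\mu_\theta,c_2)$, we obtain
$$
e_k(\theta)+e_k(\theta')\ge c_1/2 .
$$
Now let the entries of $\theta$ be independent fair choices. Then $\E\,e_k(\theta)\ge c_1/4$ for all large $k$. By the reverse Fatou lemma, used in the same way by \citet{Ayed}, some $\theta^\star$ has $\limsup_ke_k(\theta^\star)\ge c_1/4$. The theorem follows with $\mu^\star=\mu_{\theta^\star}$ and $c=\min\{c_2,c_1/5\}$. \hfill$\blacksquare$

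\end{document}
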